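# The cost of transition order in learning by ground resolution

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm LF1T with ground resolution learns a normal logic program from state transitions, and its output depends on the order in which they arrive. We ask whether a careful choice among the available resolution steps can keep the output small in every order, and show that it cannot. There is a program with $n$ atoms and $O(n)$ prime rules, and an order of its $2^n$ transitions, on which every execution outputs $2^{\Omega((n/\log n)^{1/3})}$ rules. We also study uniformly random orders. For each fixed $\varepsilon>0$, some program of polynomial size, with exponentially many prime rules, forces every execution to output at least $2^{(1-\varepsilon)n}$ rules with high probability. If each new example is first resolved against its earliest neighbor, then every head defined by rules with at most $n/2$ body literals receives, with high probability, at least one rule for every $20n^5$ positive examples. This includes the target $p\leftarrow q$.

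**Keywords** learning from interpretation transition · Boolean networks · ground resolution · prime implicants · order effects · lower bounds

## 1 Introduction

Learning from interpretation transition, introduced by Inoue, Ribeiro and Sakama [6], infers a logic program from the state changes of a dynamical system such as a Boolean network. Its basic algorithm, **LF1T**, turns each observation into a most specific rule and then generalizes. In the version with *ground resolution*, a literal is dropped from a rule when one other rule already covers all the states that this would add. Superseded rules are forgotten, which accounts for the speed of this version.

The learned program always reproduces the observed transitions, but it need not be concise. In one experiment of [6], a network with 28 rules was learned as 241 rules. Ribeiro and Inoue [10] later pointed out the dependence on the order of the transitions, and avoided it by replacing generalization with specialization. Ground resolution, however, leaves many choices open, because several steps usually apply at once. The excess rules might therefore be due to poor choices. This suggests a question that, to our knowledge, has not been asked:

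> Given all transitions of a simple system, in an order that we do not control, can the resolution steps be chosen so that the learned program is small?

The answer is no, even if the choices are made with unlimited computation and with knowledge of the target and of all future examples. We prove three lower bounds for the algorithm as printed in [6], started from the empty program.

| | Target on $n$ atoms | Order | Executions | Number of rules learned |
|---|---|---|---|---|
| Theorem 1 | one with $O(n)$ prime rules | one fixed order | all | $2^{\Omega((n/\log n)^{1/3})}$ |
| Theorem 2 | any nonempty one with bodies of length $\le k\le n/2$ | almost all | earliest neighbor first | $\ge 2^{n-k}/(20n^5)$ |
| Theorem 3 | one with $n^{O(1/\varepsilon)}$ rules | almost all | all | $\ge 2^{(1-\varepsilon)n}$ |

Theorem 1 is the main result. Its target is easy to describe even by listing all prime rules, as the algorithm of [10] does. The obstruction is that each example is generalized along a single chain of rules. If this restriction is lifted, the same inference rule produces exactly the prime rules in every order.

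Section 2 fixes notation, and Section 3 describes executions geometrically. Section 4 proves Theorem 1, and Section 5 treats random orders. Section 6 gives conditions under which learning succeeds. Sections 7 and 8 cover related work and open questions.

## 2 Normal Logic Programs and Cubes

We consider propositional normal logic programs over $n$ atoms. A rule has the form $p\leftarrow l_1\wedge\dots\wedge l_k$, where the $l_j$ are literals on distinct atoms. An interpretation, or *state*, is an element of $\{0,1\}^n$. The state $T_P(x)$ makes $p$ true iff $x$ satisfies the body of some rule of $P$ with head $p$. Distance means Hamming distance, and states at distance one are *neighbors*. We write $\log$ for $\log_2$.

Rules with different heads do not interact in **LF1T**. We therefore fix a head $p$ and put
$$S=\{x : p\text{ is true in }T_P(x)\}.$$
Transitions from states outside $S$ have no effect on the rules for $p$. An *order* is thus a linear order of $S$. A uniformly random order of all transitions induces a uniformly random order of $S$.

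We identify a rule with the *cube* of states satisfying its body. The atoms of the body are the *fixed* coordinates of the cube, and the others are *free*. Subsumption is then inclusion of cubes. A *prime* of $S$ is a maximal cube contained in $S$. We write $[b,x]$ for the smallest cube containing the states $b$ and $x$.

Let $x^i$ be $x$ with coordinate $i$ flipped. If $i$ is fixed in a cube $C$, the *mirror* of $C$ in $i$ is $C^i=\{x^i:x\in C\}$, and the *doubling* of $C$ in $i$ is $C\cup C^i$. Ground resolution [6, Definition 1] derives $C\cup C^i$ from $C$ and a cube $D\supseteq C^i$ in which $i$ is fixed.

A family of cubes *covers* a cube $C$ if a single member contains $C$. The family is *closed* if no member is contained in another and no mirror of a member is covered. Equivalently, neither subsumption nor ground resolution applies to any two members.

## 3 Representing Executions of LF1T

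The procedure **AddRule** [6, Algorithm 3] scans the current program in an unspecified order. The following definition includes every way of scanning.

**Definition 1 (run)** A *run* on an order of $S$ maintains a multiset of cubes, initially empty. There is one *stage* for each $x\in S$. It begins by *receiving* $x$, that is, by adding $\{x\}$ as the only *marked* member. It continues with finitely many steps of two kinds.

1. Choose a member $C$ with a covered mirror $C^i$, and add $C\cup C^i$. If $C$ is marked, remove $C$ and pass the mark to $C\cup C^i$.
2. Delete a member that is contained in another member.

The stage must end with a closed family, and the mark is then erased. The final family is the *output*.

**Lemma 1** *Every execution of* **LF1T** *with ground resolution from the empty program induces a run with the same output for $p$.*

*Proof* While scanning $P$, the call **AddRule**$(R,P)$ can take four actions:

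- (a) discard $R$ because it is subsumed;
- (b) delete a rule subsumed by $R$;
- (c) restart with a resolvent that generalizes $R$;
- (d) call itself on a resolvent that generalizes a rule of $P$, and then restart with $R$.

It inserts $R$ only after a complete scan in which no action other than (b) occurs. Hence $P$ is always closed.

Let the family consist of $P$ and the rules still waiting to be inserted. Mark the rule made from the new example, and pass the mark on whenever (c) is applied to it. This rule can enter $P$ only as the last action of the stage, so it is never the rule generalized in (d). Thus (c) and (d) are steps of the first kind, and (a) and (b) are steps of the second kind. At the end of the stage the family is $P$. □

We use three immediate properties of runs without further mention. The union of the members is the set of received states. A covered cube stays covered. A covered prime of $S$ belongs to the output.

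Two ways of choosing steps will be of special interest. If $x$ has a neighbor in $S$, let $\varphi(x)$ be its earliest such neighbor, which may come before or after $x$.

**Definition 2** A run is *first-come* if a marked singleton $\{x\}$ is only ever doubled to $\{x,\varphi(x)\}$. Given a numbering of the atoms, a run is a *priority run* if each stage begins by repeatedly doubling the marked cube in the least possible coordinate, for as long as it can be doubled. All other steps are unrestricted in both cases.

**AddRule** realizes either choice by starting its scan with a rule that contains the required mirror.

**Example 1** Take the target $p\leftarrow$ over the atoms $p,q,r$, and the order
$$000,\ 111,\ 100,\ 010,\ 001,\ 110,\ 101,\ 011.$$
A first-come run joins the states with one true atom to $000$, and those with two true atoms to $111$. It outputs
$$\begin{array}{lll}p\leftarrow\neg q\wedge\neg r,&p\leftarrow\neg p\wedge\neg r,&p\leftarrow\neg p\wedge\neg q,\\ p\leftarrow p\wedge q,&p\leftarrow p\wedge r,&p\leftarrow q\wedge r.\end{array}$$
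This family is closed, although every body literal is unnecessary.

Other orders force large cubes to be formed.

**Lemma 2** *Let $W\subseteq S$, and let $b$ be a state with $[b,x]\subseteq W$ for all $x\in W$. Suppose that the states of $W$ arrive in order of nondecreasing distance from $b$, and that they all precede every state of $S\setminus W$ with a neighbor in $W$. Then, in every run and for every $x\in W$, the cube $[b,x]$ is covered after the stage of $x$.*

*Proof* We use induction along the order. Let $C$ be a member containing $x$ at the end of its stage. Since $C$ is connected and consists of received states, $C\subseteq W$. No state of $C$ is farther from $b$ than $x$ is, so $C\subseteq[b,x]$. If the inclusion is strict, some coordinate $i$ is fixed in $C$ and free in $[b,x]$. Then $C^i\subseteq[b,x^i]$, which is covered by induction. This contradicts closedness. □

## 4 Learning from Transitions in an Adversarial Order

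**Theorem 1** *For all sufficiently large $m$, there is a program with $n=3m+1$ atoms, $m+1$ rules and $2m+1$ primes, and an order, on which every run outputs more than $2^{t-1}$ rules, where*
$$t=\left\lfloor\tfrac18(m/\ln m)^{1/3}\right\rfloor .$$

The target has $m$ redundant primes. We force every run to create many small fragments of each of them. To collect these fragments into few rules, the run must assemble a substantial part of all $m$ primes. Each example can contribute to only one of them, and we show that the examples cannot supply enough.

### 4.1 The Target Program

The atoms are $v$ and $y_i,u_i,u'_i$ for $1\le i\le m$, and the head $p$ is any one of them. The rules are
$$p\leftarrow\neg v\wedge\bigwedge_{j}\neg y_j,\qquad\qquad p\leftarrow y_i\wedge u_i\wedge u'_i\wedge\bigwedge_{j\ne i}\neg y_j\quad(1\le i\le m).\tag{1}$$

Write a state as $(v,y,z)$, where $z\in\Omega=(\{0,1\}^2)^m$ and $z_i$ is the value of the *pair* $(u_i,u'_i)$. Let $e_i$ be the $i$th unit vector, and let $X_i=\{z\in\Omega:z_i=11\}$. For a cube $Z\subseteq\Omega$, define
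$$\begin{aligned}H(Z)&=\{0\}\times\{0\}\times Z,\\ L_i&=\{0,1\}\times\{e_i\}\times X_i,\\ B_i(Z)&=\{0\}\times\{0,e_i\}\times Z\qquad\text{if }Z\subseteq X_i.\end{aligned}$$
We call $L_i$ a *leg* and $B_i(Z)$ an *$i$-bridge*. We have $S=H(\Omega)\cup L_1\cup\dots\cup L_m$.

The projection on $y$ of a cube contained in $S$ is $\{0\}$, $\{e_i\}$ or $\{0,e_i\}$. Such a cube is accordingly some $H(Z)$, a subcube of a leg, or a bridge. The primes are therefore $H(\Omega)$, the $m$ legs, and the $m$ bridges $B_i(X_i)$.

Our order starts with the legs, each sorted by distance from one of its states. There are no neighbors between different legs. By Lemma 2, every run then holds exactly $L_1,\dots,L_m$.

At any later moment, let $U_i\subseteq\Omega$ be the union of all $Z$ such that $B_i(Z)$ is a member. Equivalently, $z\in U_i$ iff $B_i(\{z\})$ is covered. The sets $U_i$ start empty and never shrink.

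**Lemma 3** *In each stage after the legs, at most one of the sets $U_i$ grows. Its new elements lie in one cube $Z\subseteq\Omega$ such that all of $H(Z)$ has been received.*

*Proof* Call a cube *settled* if it is a leg, a bridge, or a cube $H(Z)$ with $Z$ contained in no $X_i$. At the end of the preceding stage all members are settled, by closedness. Indeed, a proper subcube of a leg is subsumed, and if $Z\subseteq X_i$ then the mirror of $H(Z)$ in $y_i$ lies in $L_i$.

Doubling a settled cube gives a settled cube and changes no $U_i$:

- A leg is prime and cannot be doubled.
- A settled $H(Z)$ can only be doubled to some $H(Z')$ with $Z'\supseteq Z$, which is settled.
- A bridge $B_i(Z)$ can only be doubled to some $B_i(Z\cup Z')$, where the mirror $B_i(Z')$ is covered. Thus $Z\cup Z'\subseteq U_i$ already holds.

It follows that all unmarked members are settled throughout the stage, and only marked cubes can enlarge a set $U_i$. The marked cubes form an increasing chain. If one of them is an $i$-bridge, then the last is an $i$-bridge $B_i(Z)$ containing all the others. Only $U_i$ can then grow, and only within $Z$. Finally, $H(Z)\subseteq B_i(Z)$ consists of received states. □

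### 4.2 Covering the Fragments

The fragments will be the bridges $B_i(\{z\})$ with $z$ in
$$A_i=\{z\in\Omega: z_i=11\text{ and }z_j\in\{01,10\}\text{ for all }j\neq i\}.$$
Put $A=\bigcup_iA_i$ and $N=2^{t-1}$, and assume that $m$ is large enough that $t\ge2$.

Let $\nu$ be the distribution on $\Omega$ in which each pair is independently $11$ with probability $1/t$, and is otherwise uniform on $\{01,10\}$. The set $A_i$ has very small measure under $\nu$. Nevertheless, it cannot be enclosed in a few cubes without enclosing much more. We say that a cube *constrains* a pair if it fixes at least one of its two coordinates.

**Lemma 4** *If $U\supseteq A_i$ is a union of at most $N$ cubes of $\Omega$, then $\nu(U)\ge1/(8t)$.*

*Proof* Choose $z$ uniformly from $A_i$. A constraint on a pair admits at most one of $01$ and $10$. A cube that constrains more than $t$ pairs other than the $i$th therefore contains $z$ with probability at most $2^{-t}$. So, with probability at least $1-N2^{-t}=1/2$, the point $z$ lies in one of the given cubes that constrains at most $t$ such pairs.

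Obtain $z'$ from $z$ by overwriting each pair other than the $i$th with $11$, independently with probability $1/t$. Given $z$ and a cube as above, $z'$ stays in that cube with probability at least $(1-1/t)^t\ge1/4$. The distribution of $z'$ is $\nu$ conditioned on $X_i$. Hence $\nu(U)\ge\nu(X_i)/8=1/(8t)$. □

### 4.3 Choosing the Last Transitions

Put $J=4^t$ and $\Lambda=12t\ln m$. For points $z^{(1)},\dots,z^{(J)}$ of $\Omega$, let $\hat\nu(U)$ be the fraction of them that lie in $U$.

**Lemma 5** *For large $m$ there are distinct points $z^{(1)},\dots,z^{(J)}\in\Omega\setminus A$ such that:*

- *(a) every union $U$ of at most $N$ cubes satisfies $\hat\nu(U)\ge\nu(U)-1/(16t)$;*
- *(b) for $1\le j\le J$, every cube $Z$ containing none of $z^{(1)},\dots,z^{(j-1)}$ satisfies $\hat\nu(Z)\le\Lambda/j$.*

*Proof* Draw the points independently from $\nu$. We show that each requirement fails with probability $o(1)$. Two points coincide with probability at most $J^22^{-m}$. Some point lies in $A$ with probability at most $Jm\,e^{-(m-1)/t}$. Both bounds tend to zero, since $m\ge512t^3\ln m$.

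For (a), there are at most $(9^m+1)^N$ unions. By Hoeffding's inequality [5], the mean of $J$ independent indicators falls below its expectation by $\eta$ or more with probability at most $e^{-2J\eta^2}$. So (a) fails with probability at most
$$(9^m+1)^N\exp\!\big(-J/(128t^2)\big).$$
This tends to zero because $J/N=2^{t+1}$ grows faster than any power of $m$.

For (b), call a cube *narrow* if it constrains at most $10t$ pairs. For large $m$ there are at most $(8m+1)^{10t}\le m^{11t}$ narrow cubes. Fix one, and condition on its containing exactly $k\ge1$ sample points. Their indices form a uniformly random $k$-subset of $\{1,\dots,J\}$. The least index $r$ therefore satisfies
$$\Pr[r>\Lambda J/k]\le(1-k/J)^{\lfloor\Lambda J/k\rfloor}\le e^{1-\Lambda}.$$
If $r\le\Lambda J/k$, then $k/J\le\Lambda/j$ for all $j\le r$, which is (b) for this cube.

Every other cube is contained in a narrow cube that constrains exactly $10t$ pairs. A constraint on one pair holds with $\nu$-probability at most $(1+1/t)/2\le3/4$. Such a narrow cube thus has measure at most $(3/4)^{10t}\le J^{-2}$, and it contains $\Lambda$ or more sample points with probability at most $J^{-\Lambda}\le e^{-\Lambda}$. If it contains fewer, all its subcubes have $\hat\nu\le\Lambda/J\le\Lambda/j$.

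Altogether, (b) fails with probability at most $(e+1)m^{11t}e^{-\Lambda}=(e+1)m^{-t}$. □

### 4.4 Proof of Theorem 1

Take the points of Lemma 5, and present $S$ in four phases:

1. the legs, as in Section 4.1;
2. the states $(0,0,z)$ with $z\in A$;
3. the states $(0,0,z)$ with $z$ neither in $A$ nor among the sample points;
4. the states $(0,0,z^{(j)})$ for $j=J,J-1,\dots,1$.

Consider any run on this order. All points of $A$ have $m+1$ ones, so no two are neighbors. When $(0,0,z)$ arrives with $z\in A_i$, its only received neighbor is therefore $(0,e_i,z)$. By closedness, a member containing $(0,0,z)$ at the end of this stage is not a singleton, so it contains $B_i(\{z\})$. Thus $A_i\subseteq U_i$ after Phase 2.

Suppose that the output has at most $N$ rules. Each final $U_i$ is then a union of at most $N$ cubes and contains $A_i$. Lemmas 4 and 5(a) give
$$\sum_{i=1}^m\hat\nu(U_i)\ge\frac m{16t}.\tag{2}$$

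Before Phase 4 this sum is zero, since no sample point has been received. In the stage of $z^{(j)}$, the cube $Z$ of Lemma 3 contains none of $z^{(1)},\dots,z^{(j-1)}$. By Lemma 5(b), the sum grows by at most $\Lambda/j$ in that stage. Hence at the end
$$\sum_{i=1}^m\hat\nu(U_i)\le\Lambda(1+\ln J)\le24t^2\ln m.\tag{3}$$
Together, (2) and (3) give $m\le384t^3\ln m\le\frac34m$, a contradiction. □

## 5 Learning from Transitions in Random Order

The order in Theorem 1 was built for its target. We now shuffle the transitions uniformly.

### 5.1 First-Come Runs

The obstruction in Example 1 is local, and it survives whatever happens in the rest of the state space. For $z\in S$, let $S_j(z)$ be the set of states of $S$ at distance $j$ from $z$.

**Lemma 6** *Suppose that $\varphi(x)=z$ for all $x\in S_1(z)$, and that $\varphi(x)\in S_3(z)$ for all $x\in S_2(z)$. Then the output of every first-come run contains $\{z,x\}$ for all $x\in S_1(z)$.*

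*Proof* First, any singleton $\{x\}$ can only be doubled to $\{x,\varphi(x)\}$. For a marked singleton this is the definition. An unmarked singleton was a member at the end of the preceding stage, so by closedness none of its neighbors had then been received. The only available neighbor is the state of the current stage, which is therefore $\varphi(x)$.

The distances from $z$ to the states of a $d$-dimensional cube form an integer interval $[l,l+d]$. Call the cube *crossing* if this interval contains both 1 and 2. Suppose that a crossing member appears, and let $C\cup C^i$ be the first. The cubes $C$ and $C^i$ were covered before, so neither is crossing. Their intervals are $[l,l+d]$ and $[l+1,l+d+1]$ in some order. If $d\ge1$, any two consecutive integers in the union lie in one of these intervals. Hence $d=0$, and $C\cup C^i=\{x,\varphi(x)\}$ joins $S_1(z)$ to $S_2(z)$. This contradicts the hypothesis.

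An output cube containing $x\in S_1(z)$ is thus $\{x\}$ or $\{z,x\}$. Closedness excludes the former. □

**Theorem 2** *Suppose that the target has at least one rule with head $p$, and that each such rule has at most $n/2$ body literals. For a uniformly random order, with probability $1-2^{-\Omega(n)}$, every first-come run outputs at least $|S|/(20n^5)$ rules with $n-1$ body literals.*

*Proof* We may assume that $n$ is large. Every state of $S$ has at least $n/2$ neighbors in $S$, and $|S|\ge2^{n/2}$. Generate the order by independent arrival times $\tau(x)$, uniform in $[0,1]$. Define $\theta$ by $(1-\theta)^{n/2-2}=n^{-2}$, so that $\theta>n^{-2}$. Call $z\in S$ a *center* if:

1. $\tau(z)\le n^{-2}$;
2. $\tau(x)>\theta$ for all $x\in S_1(z)$;
3. $\tau(x)>n^{-2}$ for all $x\in S_2(z)$;
4. every $x\in S_2(z)$ has a neighbor $w\in S_3(z)$ with $\tau(w)\le\theta$.

A center satisfies the hypothesis of Lemma 6.

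The four conditions concern disjoint sets of arrival times, so they are independent. The first has probability $n^{-2}$. The second has probability at least
$$(1-\theta)^n=n^{-4n/(n-4)}=(1-o(1))n^{-4}.$$
There are at most $n^2/2$ states in $S_2(z)$, and each has at least $n/2-2$ neighbors in $S_3(z)$. By the union bound, the third and fourth conditions each have probability at least $1/2$. The number of centers therefore has expectation $\mu\ge|S|/(5n^6)$.

Whether $z$ is a center depends only on the arrival times within distance 3 of $z$. These events are independent for two states at distance greater than 6, so the variance is at most $(n+1)^6\mu$. By Chebyshev's inequality there are at least $\mu/2$ centers, except with probability at most $4(n+1)^6/\mu=2^{-\Omega(n)}$.

By Lemma 6, each center contributes at least $n/2$ cubes of dimension one. Conditions 1 and 2 prevent two centers from being neighbors, so these cubes are distinct. Their number is at least $n\mu/4\ge|S|/(20n^5)$. □

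Recording each positive example as its own rule takes $|S|$ rules. For Boolean networks of bounded in-degree, first-come ground resolution in random order thus saves at most a polynomial factor over no generalization at all.

### 5.2 Arbitrary Runs

For a suitable target, a random order defeats all runs.

**Theorem 3** *Fix $0<\varepsilon<1$. For large $n$ there is a program with $n$ atoms and at most $n^{1+8/\varepsilon}$ rules, each with $O(\varepsilon^{-1}\log n)$ body literals, such that:*

- *(a) for a uniformly random order, with probability $1-2^{-\Omega(n)}$, every run outputs at least $2^{(1-\varepsilon)n}$ rules;*
- *(b) for a suitable order, some run outputs exactly this program.*

*Proof* Let $s=2^d$ be the largest power of two with $s\le\varepsilon n/(4\log n)$. Use $d$ *address* atoms. Split the remaining *data* atoms as evenly as possible into $s$ blocks, one for each address. Let $S$ consist of the states in which the addressed block has odd parity. The target has one rule for each address and each odd assignment to its block. A block has at most $1+8\varepsilon^{-1}\log n$ atoms, which gives the stated bounds on the program.

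(a) There are $2^{n-d-s}$ data assignments $w$ in which every block is odd. For each of them, the cube $F_w=\{0,1\}^d\times\{w\}$ is prime, since flipping any data atom makes some block even.

List $F_w$ by nondecreasing distance from $(0,w)$. Let $E_w$ be the event that its states arrive in this order, and before all their neighbors in $S\setminus F_w$. The event prescribes the first $s$ among at most $n^2$ states, so
$$\Pr[E_w]\ge n^{-2s}\ge2^{-\varepsilon n/2}.$$
By Lemma 2, $E_w$ forces the prime $F_w$ into the output of every run.

Since $d+s=o(n)$, the expected number of events that occur is $\mu\ge2\cdot2^{(1-\varepsilon)n}$ for large $n$. If $w$ and $w'$ are at distance at least 3, then $E_w$ and $E_{w'}$ concern the relative orders of disjoint sets and are independent. The variance is therefore at most $n^2\mu$, and Chebyshev's inequality proves (a).

(b) Order the states by nondecreasing number of true atoms. Take a priority run in which the data atoms are numbered first. The target cubes are pairwise disjoint. For a target cube $K$, let $b_K$ be its state with all free coordinates zero. Flipping in $b_K$ any fixed coordinate of $K$ leaves $S$. Hence every cube in $S$ that contains $b_K$ lies in $K$.

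We claim, by induction, that the marked cube reaches $[b_K,x]$ in the stage of $x\in K$. While it is a proper subcube of $[b_K,x]$, it can be doubled in any remaining free coordinate $i$ of $[b_K,x]$, since its mirror lies in $[b_K,x^i]$. No other data coordinate is available, because flipping it in $x$ either leaves $S$ or gives a state not yet received. Data coordinates have priority, so the claim follows.

Thus every target cube is eventually covered. At the end of each stage, every member contains some $b_K$ and so lies in a target cube. By closedness, the output is the target. □

## 6 Variations

### 6.1 Sorted Input

For definite programs, a good order can be chosen without knowing the target.

**Proposition 1** *If the target has no negative literals and the states arrive by nonincreasing number of true atoms, then every run outputs exactly the primes.*

*Proof* Apply Lemma 2 with $W=S$ and $b=(1,\dots,1)$. Every cube in $S$ lies in $[b,x]$, where $x$ is its least state. So all primes are covered, and closedness excludes other members. □

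By Theorem 2 and Proposition 1, the same first-come implementation learns $p\leftarrow q$ as one rule from sorted data and, with high probability, as $\Omega(2^n/n^5)$ rules from the same data shuffled.

### 6.2 Priorities on Atoms

Theorem 2 does not extend to all runs.

**Proposition 2** *If $S$ is a cube, then every priority run outputs $\{S\}$ on every order.*

*Proof* Let $i_1<\dots<i_d$ be the free coordinates of $S$. Let $D_k(x)$ be the cube through $x$ with free coordinates $i_1,\dots,i_k$. We show by induction on stages that each such cube is covered once all its states have been received.

A cube completed by $x$ is some $D_k(x)$. For $1\le j\le k$, the mirror of $D_{j-1}(x)$ in $i_j$ was completed earlier and is covered. Also, $i_j$ is the least coordinate in which $D_{j-1}(x)$ can be doubled within $S$. So the marked cube passes through $D_0(x),\dots,D_k(x)$. In the end $S$ itself is covered. □

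### 6.3 Retaining Intermediate Rules

Suppose that the rule of the new example and its generalizations are retained during the stage, and that subsumed rules are deleted only when no new doubling can be added. This procedure falls outside Definition 1, and none of the dependence on order remains.

**Proposition 3** *After each stage of this procedure, the members are exactly the primes of the set of received states.*

*Proof* By induction, all cubes of previously received states are covered. Let $D$ be a cube of received states that contains the new state $x$. Double $\{x\}$ successively in the free coordinates of $D$. Each mirror needed is a cube in $D\setminus\{x\}$, and so is covered. Thus $D$ is added. Deleting subsumed members leaves the primes. □

On program (1), this procedure outputs $2m+1$ rules in every order.

In contrast, passing an output through **AddRule** a second time changes nothing, because the output is closed. The "boosting" experiments in [6] do report reductions, so that implementation appears to differ from the printed algorithm. Our bounds concern the printed algorithm and any other whose executions are runs.

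## 7 Related Work

### 7.1 Learning from Interpretation Transition

Inoue, Ribeiro and Sakama [6] prove the correctness of **LF1T**, give exponential worst-case upper bounds, and observe nonprime rules in an experiment. The closest later work is that of Ribeiro and Inoue [10], whose specialization algorithm learns prime rules independently of the order. That approach was extended to general update semantics in [11]. We know of no earlier superpolynomial gap between the output of ground resolution and the number of primes, even for one fixed way of scanning. Order effects in incremental learning in general are discussed by Langley [8].

### 7.2 Prime Implicants and Clause Simplification

In clausal form, ground resolution is the self-subsuming resolution used in SAT preprocessing [2]. Small formulas can have exponentially many prime implicants [1, 9]. Theorem 3 relies on this phenomenon, and shows that a random order forces $2^{(1-\varepsilon)n}$ primes into every output. Theorem 1 needs a different argument because its target has few primes. Proposition 3 is a simple case of incremental prime implicant generation [7], included to locate the cause of the lower bound. The sampling argument in Lemma 5 is the standard one for $\varepsilon$-nets and $\varepsilon$-approximations [4].

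### 7.3 Irreducible Families of Cubes

Filmus et al. [3] study partitions of $\{0,1\}^n$ into cubes in which no nontrivial subfamily can be merged. The largest such partitions have $(2/3-o(1))2^n$ parts, by a construction that, like Lemma 6, is organized by Hamming layers [12]. These results show that local simplification can have very large terminal configurations. Their notion of irreducibility differs from closedness: the partition $000,\,01{*},\,{*}01,\,1{*}0,\,111$ is irreducible, but ground resolution applies to it. Moreover, the existence of large terminal configurations does not force a learner to reach one, as Proposition 2 shows.

## 8 Conclusion and Future Work

We have shown that the dependence of ground resolution on the order of transitions cannot be repaired by choosing its steps well.

- For some target with linearly many primes, one order forces every run to produce superpolynomially many rules.
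- For some targets of polynomial size, almost every order forces every run to produce $2^{(1-\varepsilon)n}$ rules.
- For first-come runs, almost every order gives an exponential output on every nonempty target with bodies of length at most $n/2$.

These bounds are asymptotic and do not predict the sizes observed on small benchmarks. The target of Theorem 1 has long rules. It remains open whether, for networks of bounded in-degree, every order admits a run with polynomial output. We also do not know whether the bound of Theorem 1 can be raised to $2^{\Omega(n)}$ with polynomially many primes, or whether Theorem 2 holds when rules are scanned in insertion order or at random.
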